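\documentclass[10pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\newder}{D^{\mathrm{NS}}}
\newcommand{\ba}{\bar{\alpha}}
\newcommand{\bz}{\bar{z}}
\newcommand{\opt}{\alpha^{\mathrm{OPT}}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Short Proof of the Adjoint Formula for Combinatorial Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the theorem of Yang, Burden, Rajagopal, Sastry and Tomlin that the payoff of a dynamical system with binary decision variables has a nonstandard derivative, given by an adjoint formula.
We prove it with one change of variables, after which the limiting vector field does not depend on the state.
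The local existence theorem for ordinary differential equations then yields the perturbed trajectory on the whole horizon, together with its first-order expansion.
No Gronwall estimate, continuation argument or theorem on parameter dependence is invoked, and the data need only be continuously differentiable.
We also shorten the passage from the formula to the associated suboptimality bound, and supply two conditions missing from the original statement of that bound.
\end{abstract}

\section{Introduction}\label{intro}

Deciding which units of a coupled refrigeration system to switch on, or where to place actuators in a power network, means choosing a binary vector whose payoff is evaluated along the solution of an ordinary differential equation (ODE).
Yang \emph{et al.}~\cite{Yang2014} approximate such a problem by a $0$--$1$ linear program.
Since the model may have no meaning at fractional decisions, they obtain its coefficients by mixing the vector fields and running payoffs of two binary decisions and differentiating with respect to the mixing weight $\epsilon$.
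The result is called the \emph{nonstandard derivative}.

Our subject is the main analytical result of that work~\cite[Theorem~1]{Yang2014}: the nonstandard derivative exists, and a single adjoint trajectory determines all of its entries.\footnote{Theorem numbers and comments concerning~\cite{Yang2014} refer to the arXiv text.}
The original proof has two stages: $(i)$ a \emph{stability} stage, in which two quoted lemmas show that the perturbed trajectory exists on the whole horizon and stays within $O(\epsilon)$ of the nominal one; and $(ii)$ an \emph{expansion} stage, in which this estimate controls the second-order Taylor remainders of the vector field and the two payoffs.

Our key step is to measure the deviation of the trajectory in units of $\epsilon$, in a frame carried by the linearized dynamics.
In these coordinates the vector field tends to a function of time alone.
The first contribution of this paper is the resulting proof, which has no separate stability stage and rests on one uniform limit.
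It requires neither second derivatives nor a global Lipschitz constant.
The second contribution concerns the other two theorems of~\cite{Yang2014}.
We deduce the concavity criterion from a function of one variable, without the standard derivative or its adjoint formula, and we determine exactly when the performance guarantee holds.

Adjoint formulas of this type are classical in optimal control.
The usual derivation differentiates the state with respect to a parameter, as in Gronwall~\cite{Gronwall1919}, and pairs the result with the adjoint state (e.g., \cite{Pontryagin1962,Dmitruk2014}).
Exact increment formulas based on the payoff-to-go~\cite{Pogodaev2025,Chertovskih2026} likewise rest on differentiability of the flow.
The most economical earlier route known to us is the increment method of Rozonoer~\cite{Rozonoer1959}, to which the proof in~\cite{Yang2014} belongs; related methods in shape optimization appear in~\cite{Ito2008,Delfour2017}.
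It avoids differentiating the state.
However, it still needs the stability stage.

The devices used below are not new.
Appending the running payoff to the state, and the constancy of the pairing between adjoint and linearized solutions, are standard~\cite{Pontryagin1962,Dmitruk2014}.
The change of variables is Lagrange's variation of constants, as used to bring a system to standard form in averaging theory~\cite{Sanders2007}; its nonlinear counterpart is the variations formula of~\cite{Agrachev2004}.
What we add is the observation that, after rescaling by $\epsilon$, the \emph{local} existence theorem covers the whole horizon and so replaces the stability stage.
We know of no earlier proof arranged in this way, although with tools this old we cannot exclude one.

Section~\ref{setting} fixes the notation and hypotheses.
Section~\ref{solution} proves the adjoint formula and derives the suboptimality bounds.
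Section~\ref{comparison} compares the proof with its predecessors.
The two textbook facts that we use are stated in the Appendix.

\section{Problem Setting}\label{setting}

Fix $T>0$. Each decision $\alpha\in\{0,1\}^m$ determines a trajectory $x^\alpha$ in a state space $\mathcal{X}\subseteq\mathbb{R}^n$ through
\begin{equation}\label{ode}
\dot x(t)=f(x(t),\alpha),\qquad x(0)=\mathbf{x},
\end{equation}
and receives the payoff $J(\alpha):=\mathcal{J}(x^\alpha,\alpha)$, where
\[
\mathcal{J}(x,\alpha):=\int_0^T r(x(t),\alpha)\,dt+q(x(T)).
\]
We work under two hypotheses.

\begin{assumption}\label{a1}
The maps $f(\cdot,\alpha)$, $r(\cdot,\alpha)$ and $q$ are of class $C^1$ on $\mathbb{R}^n$ for every $\alpha\in\{0,1\}^m$.
\end{assumption}

\begin{assumption}\label{a2}
The solution $x^\alpha$ of \eqref{ode} exists on $[0,T]$ for every $\alpha\in\{0,1\}^m$.
\end{assumption}

Assumption~\ref{a2} says only that $J$ is defined.
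The hypotheses of~\cite[Theorem~1]{Yang2014} are stronger: there $f(\cdot,\alpha)$ is of class $C^2$, and Assumption~\ref{a2} is secured by a global Lipschitz condition.

\subsection{The Nonstandard Derivative}

Given $\ba,\alpha\in\{0,1\}^m$ and $\epsilon\in[0,1]$, let $x_\epsilon$ solve the \emph{$\epsilon$-variational system}
\begin{equation}\label{evar}
\dot x=(1-\epsilon)f(x,\ba)+\epsilon f(x,\alpha),\qquad x(0)=\mathbf{x}.
\end{equation}
Whenever $x_\epsilon$ exists on $[0,T]$, put
\[
\varphi_{\ba,\alpha}(\epsilon):=(1-\epsilon)\mathcal{J}(x_\epsilon,\ba)+\epsilon\mathcal{J}(x_\epsilon,\alpha).
\]
Thus $\varphi_{\ba,\alpha}(0)=J(\ba)$ and $\varphi_{\ba,\alpha}(1)=J(\alpha)$.
We write $\varphi_{\ba,\alpha}'(0^+)$ for the right derivative at zero and $\one_i$ for the $i$th unit vector.

\begin{defn}[\cite{Yang2014}]\label{def}
The nonstandard derivative of $J$ at $\ba$ is the vector with entries
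\[
[\newder J(\ba)]_i:=
\begin{cases}
\phantom{-}\varphi_{\ba,\ba+\one_i}'(0^+)&\text{if }\ba_i=0,\\
-\varphi_{\ba,\ba-\one_i}'(0^+)&\text{if }\ba_i=1.
\end{cases}
\]
\end{defn}

\section{Linear Approximation by Variation of Constants}\label{solution}

We first show that the derivatives in Definition~\ref{def} exist and compute them.
We then turn to the linear program that they define.

\subsection{The Adjoint Formula}

Let $H(x,\lambda,\alpha):=\lambda^\top f(x,\alpha)+r(x,\alpha)$.
The adjoint state $\lambda^{\ba}$ is the unique solution (Lemma~\ref{linear}) of the linear equation
\begin{equation}\label{adj}
-\dot\lambda^\top=\frac{\partial H}{\partial x}(x^{\ba}(t),\lambda,\ba),\qquad
\lambda(T)^\top=\frac{\partial q}{\partial x}(x^{\ba}(T)).
\end{equation}
With the state and the adjoint state frozen at $\ba$, define
\[
h_{\ba}(\alpha):=\int_0^T H(x^{\ba}(t),\lambda^{\ba}(t),\alpha)\,dt
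=\int_0^T\left[f(x^{\ba}(t),\alpha)^\top\lambda^{\ba}(t)+r(x^{\ba}(t),\alpha)\right]dt.
\]

\begin{theorem}[Adjoint Formula]\label{main}
Let Assumptions~\ref{a1} and~\ref{a2} hold, and let $\ba,\alpha\in\{0,1\}^m$.
Then \eqref{evar} has a unique solution on $[0,T]$ for all small $\epsilon>0$, and
\begin{equation}\label{directional}
\varphi_{\ba,\alpha}'(0^+)=h_{\ba}(\alpha)-h_{\ba}(\ba).
\end{equation}
In particular, $\newder J$ exists, is uniquely determined and is bounded, with
\begin{equation}\label{formula}
[\newder J(\ba)]_i=
\begin{cases}
h_{\ba}(\ba+\one_i)-h_{\ba}(\ba)&\text{if }\ba_i=0,\\
h_{\ba}(\ba)-h_{\ba}(\ba-\one_i)&\text{if }\ba_i=1.
\end{cases}
\end{equation}
\end{theorem}

\begin{IEEEproof}
Append the accumulated running payoff $c$ to the state. For $z=(x,c)\in\mathbb{R}^{n+1}$, set
\[
F(z):=\begin{bmatrix}f(x,\ba)\\ r(x,\ba)\end{bmatrix},\qquad
\Delta(z):=\begin{bmatrix}f(x,\alpha)\\ r(x,\alpha)\end{bmatrix}-F(z),\qquad
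Q(z):=q(x)+c.
\]
Then $\varphi_{\ba,\alpha}(\epsilon)=Q(z(T))$, where
\begin{equation}\label{aug}
\dot z=F(z)+\epsilon\Delta(z),\qquad z(0)=(\mathbf{x},0).
\end{equation}
Let $\bz$ be the solution for $\epsilon=0$, let $A(t):=DF(\bz(t))$, and let $\Phi(t)$ be the invertible matrix with $\dot\Phi=A\Phi$ and $\Phi(T)=I$ (Lemma~\ref{linear}).

For $\epsilon>0$, the substitution $z=\bz+\epsilon\Phi u$ turns \eqref{aug} into
\begin{equation}\label{frame}
\dot u=G_\epsilon(t,u):=\Phi^{-1}\left[\frac{F(\bz+\epsilon\Phi u)-F(\bz)}{\epsilon}-A\Phi u+\Delta(\bz+\epsilon\Phi u)\right],\qquad u(0)=0.
\end{equation}
The quotient equals $\int_0^1DF(\bz+s\epsilon\Phi u)\,\Phi u\,ds$, and $DF$ and $\Delta$ are uniformly continuous on compact sets. Hence, as $\epsilon\to0^+$,
\begin{equation}\label{limit}
G_\epsilon(t,u)\to g(t):=\Phi(t)^{-1}\Delta(\bz(t))
\quad\text{uniformly for $t\in[0,T]$ and $u$ in any bounded set.}
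\end{equation}
Put $M:=1+\max_t\|g(t)\|$.
For small $\epsilon$ we have $\|G_\epsilon\|\le M$ on $[0,T]\times\{\|u\|\le MT\}$.
The local existence theorem (Lemma~\ref{picard} with $b=MT$) therefore gives a unique solution $u_\epsilon$ of \eqref{frame} on all of $[0,T]$, and $\|u_\epsilon\|\le MT$.
So \eqref{aug} and \eqref{evar} are uniquely solvable on $[0,T]$, and by \eqref{limit},
\begin{equation}\label{endpoint}
\frac{z(T)-\bz(T)}{\epsilon}=u_\epsilon(T)=\int_0^TG_\epsilon(t,u_\epsilon(t))\,dt\;\to\;\int_0^Tg(t)\,dt.
\end{equation}

In terms of the row vector $p:=((\lambda^{\ba})^\top,1)$, equation \eqref{adj} reads $\dot p=-pA$ and $p(T)=DQ(\bz(T))$.
Thus $p\Phi$ is constant, that is, $p(T)\Phi(t)^{-1}=p(t)$.
The chain rule and \eqref{endpoint} now give
\[
\varphi_{\ba,\alpha}'(0^+)=p(T)\int_0^Tg(t)\,dt=\int_0^Tp(t)\Delta(\bz(t))\,dt=h_{\ba}(\alpha)-h_{\ba}(\ba).
\]
Taking $\alpha=\ba\pm\one_i$ yields \eqref{formula}. Boundedness holds because $\{0,1\}^m$ is finite.
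\end{IEEEproof}

\begin{remark}
On a ball of radius $b$ where the speed is at most $M$, the local existence theorem guarantees a solution for time $b/M$.
Ordinarily $M$ grows with $b$, so enlarging the ball need not extend this time to $T$.
In \eqref{limit} the limit does not depend on $u$.
This is why we may choose $M$ first, $b=MT$ second and $\epsilon$ last.
\end{remark}

\subsection{Suboptimality Bounds}

Let $\mathcal{A}\subseteq\{0,1\}^m$ be a nonempty feasible set, and subtract a constant from $q$ so that $J(\ba)=0$.
The approximate problem maximizes $d^\top\alpha$ over $\mathcal{A}$.
In~\cite{Yang2014}, $d$ is either $\newder J(\ba)$ or the standard derivative, which is the ordinary gradient of $J$ when fractional decisions are allowed.
Only the following property of $d\in\mathbb{R}^m$ matters.

\begin{assumption}\label{a3}
$J(\alpha)-J(\ba)\le d^\top(\alpha-\ba)$ for all $\alpha\in\{0,1\}^m$.
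\end{assumption}

The next result is~\cite[Theorem~2 and Corollary~1]{Yang2014} with the necessary side conditions.
The argument is the original one, with the signs tracked.

\begin{theorem}[Performance Guarantee]\label{guarantee}
Let Assumption~\ref{a3} hold.
Let $\opt$ and $\alpha^*$ maximize $J(\alpha)$ and $d^\top\alpha$, respectively, over $\mathcal{A}$.
Put $U:=d^\top(\alpha^*-\ba)$ and, if $U\ne0$, $\rho:=J(\alpha^*)/U$.
\begin{enumerate}[(i)]
\item If $U\neq0$, then $\rho J(\opt)\le J(\alpha^*)$ holds if and only if $\rho\ge0$ or $J(\opt)=U$. In every case,
$\max\{\rho,0\}\,J(\opt)\le\max\{J(\alpha^*),J(\ba)\}$.
\item If $U=0$ and $\ba\in\mathcal{A}$, then $\ba$ is optimal.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
We have $J(\opt)\le d^\top(\opt-\ba)\le U$, which gives (ii).
The equivalence in (i) follows from $J(\alpha^*)-\rho J(\opt)=\rho\,(U-J(\opt))$.
The last inequality in (i) follows from this equivalence when $\rho\ge0$, and from $J(\ba)=0$ when $\rho<0$.
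\end{IEEEproof}

Theorem~2 of~\cite{Yang2014} is stated without the sign condition in (i) and the feasibility condition in (ii).
Neither can be dropped, although the post-processed bound of~\cite[Corollary~1]{Yang2014} is unaffected.

\begin{example}[The side conditions are needed]
Take $n=m=T=1$, $f(x,\alpha)=\alpha$, $\mathbf{x}=0$, $r\equiv0$ and $\ba=0$.
Then $J=q$, both derivatives equal $q'(0)$, and Assumption~\ref{a3} holds whenever $q$ is concave.
If $q(x)=x-2x^2$ and $\mathcal{A}=\{0,1\}$, then $\alpha^*=1$, $\rho=-1$ and $J(\opt)=0$, so the unconditional bound would read $0\le-1$.
If $q(x)=-x^2$ and $\mathcal{A}=\{1\}$, then $U=0$ but $J(\opt)=-1\ne J(\ba)$.
\end{example}

It remains to give a sufficient condition for Assumption~\ref{a3}.
For $\beta\in[0,1]^m$, let
\[
\hat f(x,\beta):=f(x,0)+\sum_{i=1}^m\beta_i\left(f(x,\one_i)-f(x,0)\right),
\]
and define $\hat r$ from $r$ in the same way.
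Let $\hat J(\beta)$ be the payoff of the system in $\mathcal{X}$ obtained by replacing $(f,r)$ with $(\hat f,\hat r)$.
The additivity hypothesis of~\cite{Yang2014} can be written as follows.

\begin{assumption}\label{a4}
$f=\hat f$ and $r=\hat r$ on $\mathcal{X}\times\{0,1\}^m$.
\end{assumption}

We can now recover~\cite[Theorem~3]{Yang2014} directly from \eqref{directional}.

\begin{theorem}[Concavity Criterion]\label{concave}
Let Assumptions~\ref{a1}, \ref{a2} and~\ref{a4} hold, and let $\hat J$ be defined and concave on $[0,1]^m$.
Then Assumption~\ref{a3} holds at every $\ba\in\{0,1\}^m$ with $d=\newder J(\ba)$.
\end{theorem}

\begin{IEEEproof}
The maps $\hat f$ and $\hat r$ are affine in $\beta$, so Assumption~\ref{a4} has two consequences.
First, $\varphi_{\ba,\alpha}(\epsilon)=\hat J((1-\epsilon)\ba+\epsilon\alpha)$, which is concave in $\epsilon\in[0,1]$.
Second, $h_{\ba}$ is the restriction of an affine function, whose gradient is $\newder J(\ba)$ by \eqref{formula}.
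Therefore
\[
J(\alpha)-J(\ba)=\varphi_{\ba,\alpha}(1)-\varphi_{\ba,\alpha}(0)\le\varphi_{\ba,\alpha}'(0^+)
=h_{\ba}(\alpha)-h_{\ba}(\ba)=\newder J(\ba)^\top(\alpha-\ba)
\]
for every $\alpha\in\{0,1\}^m$.
\end{IEEEproof}

\section{Comparison with Earlier Proofs}\label{comparison}

\subsection{Ingredients}

Every proof of Theorem~\ref{main} relies on the basic existence and uniqueness theory of ODEs, since $x_\epsilon$ and $\lambda^{\ba}$ are defined through it.
Lemmas~\ref{picard} and~\ref{linear} belong to that theory. Neither involves a parameter or compares solutions of different equations.
When applied to the present problem, the earlier methods need the following in addition.

\begin{enumerate}[(i)]
\item The increment method~\cite{Rozonoer1959,Ito2008,Yang2014} needs existence of $x_\epsilon$ on $[0,T]$, from a global Lipschitz condition or by continuation. It then needs the Gronwall estimate $\|x_\epsilon-x^{\ba}\|_\infty=O(\epsilon)$, and finally a remainder estimate.
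\item The averaged adjoint method~\cite{Delfour2017} has no remainder. Instead it needs existence of $x_\epsilon$, its convergence, and the convergence of an $\epsilon$-dependent adjoint state.
\item The sensitivity and payoff-to-go methods~\cite{Pontryagin1962,Dmitruk2014,Pogodaev2025,Chertovskih2026} need differentiable dependence of solutions on parameters or initial values. Quoting that theorem makes the derivation brief, but it contains the difficulty. It is usually proved by applying Gronwall's inequality twice (e.g., \cite[Lemma~1]{Chertovskih2026}), or by the implicit function theorem in a Banach space~\cite{Robbin1968}.
\end{enumerate}

In our proof, existence on $[0,T]$, the $O(\epsilon)$ bound and the value of the derivative all come from the single limit \eqref{limit}.
This limit is the counterpart of the remainder estimate in (i), and the two steps that precede it there are gone.
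That is the sense in which the proof is simpler.
The price is the auxiliary matrix $\Phi$, which cancels from the result and never has to be computed.

\subsection{Regularity}

Theorem~1 of~\cite{Yang2014} assumes that $r(\cdot,\alpha)$ and $q$ are of class $C^1$, but its proof writes the remainders in terms of their Hessians.
As written, it therefore does not cover a one-sided penalty such as $\max\{x-\theta,0\}^2$, which is used for refrigeration control in~\cite{Yang2016}.
The proof above differentiates each datum at most once and covers the whole stated class.

\section{Conclusion}

We have derived the adjoint formula for the nonstandard derivative from one substitution and the local existence theorem, under weaker hypotheses than those of~\cite{Yang2014}.
The substitution removes the linear part of the error dynamics, which is the term that otherwise calls for a stability estimate.
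The concavity criterion follows by restricting the payoff to a segment, and the performance guarantee holds under the side conditions of Theorem~\ref{guarantee}.

\appendices
\section{Two Facts on Ordinary Differential Equations}

The first fact is the Picard--Lindel\"of theorem with its usual interval of existence (e.g., \cite[Ch.~II, Theorem~1.1]{Hartman2002}).

\begin{lemma}\label{picard}
Let $G:[0,T]\times\mathbb{R}^k\to\mathbb{R}^k$ and $\partial G/\partial u$ be continuous, and let $b,M>0$.
If $\|G\|\le M$ on $[0,T]\times\{\|u\|\le b\}$, then the problem $\dot u=G(t,u)$, $u(0)=0$, has a unique solution on $[0,\min\{T,b/M\}]$, and this solution satisfies $\|u(t)\|\le b$.
\end{lemma}

For each fixed $\epsilon>0$, the map $G_\epsilon$ in \eqref{frame} has the required regularity, because $F$ and $\Delta$ are of class $C^1$ and $\bz$, $A$, $\Phi$ and $\Phi^{-1}$ are continuous.
The second fact is the existence theorem for linear systems (e.g., \cite[Ch.~IV, Secs.~1--2]{Hartman2002}).

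\begin{lemma}\label{linear}
Let $A:[0,T]\to\mathbb{R}^{k\times k}$ and $a:[0,T]\to\mathbb{R}^k$ be continuous.
Then $\dot v=A(t)v+a(t)$ has exactly one solution on $[0,T]$ that takes a prescribed value at a prescribed time.
\end{lemma}

In particular, $\dot\Phi=A\Phi$, $\Phi(T)=I$, has a solution on $[0,T]$, and every $\Phi(s)$ is invertible.
Indeed, if $\Phi(s)w=0$, then $\Phi(\cdot)w\equiv0$ by uniqueness, so $w=\Phi(T)w=0$.

\end{document}
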